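\documentclass[11pt]{article}
\usepackage[scale=0.75]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\swapnumbers
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\xrightarrow{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Maximum likelihood estimation in a fully coupled partially observed
Ornstein--Uhlenbeck process without stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
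One coordinate of a two-dimensional Ornstein--Uhlenbeck process is observed up to time $T$, and the coefficient through which the hidden coordinate acts on it is unknown. Gaudlitz and Gökalp (2026) proved asymptotic normality of the maximum likelihood estimator (MLE) over a bounded set of stable systems. We remove both restrictions and find the rate and limit law of the global MLE for every drift matrix with non-zero feedback. For detectable systems we also obtain a finite-time tail bound, an expansion that is uniform across the stability boundary, and the exact range of convergent moments. At the undetectable parameter the limiting log-likelihood need not be quadratic. In one resonant case the MLE converges only at rate $\sqrt T$, although the Fisher information is of order $T^2$.
\end{abstract}

\section{Introduction}

Let $(X,Y)$ solve the linear system
\begin{equation}\label{eq:sys}
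dX_t=(aX_t+\vt Y_t)\,dt+dW^X_t,\qquad dY_t=(bX_t+cY_t)\,dt+dW^Y_t,
\end{equation}
started at the origin and driven by independent Brownian motions. The coefficients $a,b,c$ are known, and $\vt$ is to be estimated from the path $(X_t)_{t\le T}$ alone. We take $b\ne0$, since otherwise the sign of $\vt$ is not identifiable. The drift matrix has determinant $ac-b\vt$. Hence, whatever the known coefficients are, at least a half-line of values of $\vt$ gives an explosive system. Assuming stability therefore restricts the very quantity being estimated.

For stable systems with $b=0$ the likelihood theory is classical \citep{KS91,Ku04}. The closest work to ours is \citet{GG26}. They treat $b\neq0$ when the parameter set is bounded and $a+c<0<ac-b\vt$ on its closure. Their Theorem 3.3 gives consistency, asymptotic normality and convergence of moments of the MLE, uniformly on compact sets. Beyond stability, complete descriptions exist for fully observed equations whose log-likelihood is exactly quadratic: see \citet{LL12} for second-order autoregression, and \citet{GK99} and \citet{BP15} for delay equations. Under partial observation, \citet{FS19} study sampled state space models with a semisimple zero eigenvalue of known multiplicity and a compact parameter set. Non-quadratic limits are known for the local level model and for moving averages with a unit root \citep{Sh93,DD96}.

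Here $a$, $c$ and the true parameter are arbitrary, and the likelihood may be maximised over all of $\R$. Theorem \ref{thm:mle} covers the detectable systems and contains the theorem of Gaudlitz and Gökalp. Its limit laws are of the types known from fully observed models. The difficulty lies in localising the maximiser, because the filter depends non-linearly on $\vt$ and is not uniformly stable, and time averages need not converge. We combine a self-normalised maximal inequality with a pathwise comparison between two filters. Theorem \ref{thm:sing} covers the remaining case $\vt=0\le c$. We are not aware of earlier appearances of the limit laws in its parts (ii) and (iv). The method also gives asymptotic normality for linear SPDEs uniformly in the number of observed Fourier modes, a question raised by \citet[Section 4]{GG26}.

Section \ref{sec:pre} collects the facts needed on the filter, the Fisher information and the likelihood ratio. Section \ref{sec:main} states and proves the main results, and Section \ref{sec:persp} turns to SPDEs. The auxiliary results are proved in Appendix \ref{sec:app}.

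\section{Preliminaries}\label{sec:pre}

\subsection{Setting}

Changing the signs of $b$, $\vt$ and $Y$ leaves the law of $X$ unchanged. Our only assumption may therefore be written as follows.

\begin{assumption}
The feedback coefficient satisfies $b>0$.
\end{assumption}

Let $\Theta\subset\R$ be open, possibly $\Theta=\R$, and let $\vt_0\in\Theta$ be the true value. We write $\Prob=\Prob_{\vt_0}$, $h=\vt-\vt_0$ and $\partial=\partial_\vt$. A superscript $0$ means evaluation at $\vt_0$. For a process $Z$ put $\|Z\|^2=\int_0^TZ_t^2dt$ and $\|Z\|_*^2=\E\|Z\|^2$. We say that $Z$ has \emph{kernel} $H$ if $Z_t=\int_0^tH(t,s)dW_s$ with $H$ deterministic. Throughout, $T\ge2$. The positive constants $C$ and $\alpha$ may change between lines. They may depend on $a,b,c$ and on the compact parameter set under discussion, but never on $T$.

Regard $g_t(\vt)=\vt\,\E_\vt[Y_t\mid\mathcal F^X_t]$ as a functional of the observed path. By \citet[Theorems 7.17 and 7.19]{LS01}, $dX_t=(aX_t+g^0_t)dt+dW_t$ for a $\Prob$-Brownian motion $W$. Moreover, the laws of the observation are equivalent, with log-likelihood ratio
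\begin{equation}\label{eq:lik}
\ell_T(\vt)=\log\frac{d\Prob_\vt}{d\Prob_{\vt_0}}=\int_0^TD_t(\vt)\,dW_t-\tfrac12\|D(\vt)\|^2,\qquad D(\vt)=g(\vt)-g^0 .
\end{equation}
The MLE $\hat\vt_T$ is any measurable maximiser of $\ell_T$ over $\bar\Theta$. Its existence is shown in the proof of Theorem \ref{thm:mle}.

We call $\vt$ \emph{singular} if $\vt=0$ and $c\ge0$, and \emph{regular} otherwise. The regular values are those for which \eqref{eq:sys} is detectable from $X$.

\subsection{The filter equations}

The conditional variance of $Y_t$ solves $\dot\gamma=2c\gamma+1-\vt^2\gamma^2$ with $\gamma_0=0$. Put
\[
r=\sqrt{c^2+\vt^2},\qquad q_t=\vt^2\gamma_t,\qquad k_t=q_t-c,\qquad \varphi_t=\cosh(rt)-c\,\frac{\sinh(rt)}r .
\]
Then $\gamma_t=\sinh(rt)/(r\varphi_t)$ and $k=\dot\varphi/\varphi$. The Kalman--Bucy equation \citep[Theorem 10.3]{LS01} reads
\begin{equation}\label{eq:g}
dg_t=(b\vt X_t-k_tg_t)\,dt+q_t(dX_t-aX_t\,dt),\qquad g_0=0 .
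\end{equation}
Subtracting the equation for $g^0$ gives $dD=(bhX-kD)dt+(k-k^0)dW$, that is,
\begin{equation}\label{eq:D}
D_t=\int_0^t\Phi(t,s)\bigl(bhX_s\,ds+(k_s-k^0_s)\,dW_s\bigr),\qquad \Phi(t,s)=\varphi_s/\varphi_t .
\end{equation}
All coefficients are smooth in $(\vt,s,t)$. Integration by parts therefore provides versions of $D$ and $\ell_T$ that are smooth in $\vt$, and justifies differentiation under the stochastic integrals.

Let $\mathcal V$ be the Volterra operator on $L^2[0,T]$ with kernel $V(t,s)=q_s\Phi(t,s)$, and put
\[
Q=Q(\vt)=\int_0^Tq_t\,dt,\qquad \tilde I_T=\int_0^T\gamma_t(0)\,dt=\int_0^T\!\!\int_0^te^{2cs}ds\,dt .
\]

\begin{lemma}\label{lem:filter}
Let $0\le s\le t\le T$.
\begin{enumerate}[(i)]
\item The function $t\mapsto q_t$ is non-decreasing, $|k_t|\le r$, $q_t\le\vt^2\gamma_t(0)$ and $0\le\vt\,\partial q_t\le2q_t$.
\item For $\vt\neq0$ we have $\Phi(t,s)\le\min(r/|\vt|,e^{|c|T})$ and $V(t,s)\le q_te^{-r(t-s)}$. The operator norm of $\mathcal V$ is at most $2$, and its Hilbert--Schmidt norm is at most $\sqrt Q$.
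\item $\log(1+\vt^2\tilde I_T)\le Q\le\vt^2\tilde I_T$.
\item On a compact set of regular points, $|\partial^j\Phi(t,s)|\le Ce^{-\alpha(t-s)}$ and $|\partial^j(k_t-r)|\le Ce^{-\alpha t}$ for $j=0,1,2$.
\end{enumerate}
\end{lemma}

\subsection{The Fisher information}

Let $G=\partial g(\vt_0)$. The Fisher information, the normalised score and the normalised observed information are
\[
I_T=\|G\|_*^2,\qquad \Delta_T=I_T^{-1/2}\int_0^TG_t\,dW_t,\qquad \Gamma_T=\|G\|^2/I_T .
\]
With $\tau=a+c$ and $\delta=ac-b\vt_0$, the eigenvalues of the drift matrix are the roots of $z^2-\tau z+\delta$. Let $f$ solve $\ddot f=\tau\dot f-\delta f$ with $f(0)=0$ and $\dot f(0)=1$. Let $\xi,\eta$ be standard normal variables and $B,B'$ Brownian motions, all independent, and put $\bar B_t=\int_0^tB_sds$. The following six cases are exhaustive. Integrals in the table run over $[0,1]$.
\begin{center}\renewcommand{\arraystretch}{1.35}
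\begin{tabular}{cllllc}\hline
Case&Condition&$I_T\sim$&$\Gamma$&$\Delta$&$p_*$\\\hline
1&$\tau<0<\delta$&$I(\vt_0)T$&$1$&$\xi$&$\infty$\\
2&$\tau<0=\delta$&$b^2T^2/(2\tau^2)$&$2\int B^2$&$\sqrt2\int B\,dB$&$\infty$\\
3&$\tau=0<\delta$&$b^2T^2/(4\delta)$&$\int(B^2+B'^2)$&$\xi\sqrt\Gamma$&$\infty$\\
4&$\tau=\delta=0$&$b^2T^4/12$&$12\int\bar B^2$&$\sqrt{12}\int\bar B\,dB$&$\infty$\\
5&real roots, largest $\lambda>0$&$b^2\E[\zeta^2]f(T)^2/(2\lambda)$&$\eta^2$&$\xi\sqrt\Gamma$&$1$\\
6&roots $\lambda\pm i\omega$; $\lambda,\omega>0$&$b^2\E[Z_\phi]e^{2\lambda T}/\omega^2$&$Z_\phi/\E Z_\phi$&$\xi\sqrt\Gamma$&$2$\\\hline
\end{tabular}
\end{center}
Here $r=r(\vt_0)$, and with $\mu=\lambda$ in Case 5 and $\mu=\lambda+i\omega$ in Case 6,
\begin{gather}
I(\vt_0)=\frac{b^2}{2|\tau|\delta}+\frac{2b\vt_0}{r(r^2-\tau r+\delta)}+\frac{\vt_0^2}{2r^3},\label{eq:I}\\
\zeta=\int_0^\infty e^{-\mu s}\,\frac{\mu+k^0_s}{\mu+r}\,dB_s,\qquad Z_\phi=\int_0^\infty\bigl(\operatorname{Im}(e^{i\phi-\mu t}\zeta)\bigr)^2dt .\nonumber
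\end{gather}
In Case 6, limits involving $\phi$ are taken along $T\to\infty$ with $\omega T\to\phi$ modulo $2\pi$.

\begin{proposition}\label{prop:fisher}
Let $K$ be a compact set of regular points and $\vt_0\in K$.
\begin{enumerate}[(i)]
\item $T/C\le I_T\le e^{CT}$ and $\|X\|_*+\|g^0\|_*\le C\sqrt{I_T}$.
\item $I_T$ behaves as in the table, and $(\Delta_T,\Gamma_T)\dto(\Delta,\Gamma)$. If $K$ lies in Case 1, both limits are uniform on $K$.
\item $\Prob(\Gamma_T\le\eps^2)\le2\eps$ for all $\eps>0$. For a fixed $\vt_0$ in Case 6 and large $T$, the bound improves to $C\eps^2$. If $K$ lies in Cases 1--4, it improves to $C_n\eps^n$ for every $n$ and $T\ge T_0(n)$, uniformly on $K$.
\end{enumerate}
\end{proposition}

\subsection{Bounds on the likelihood ratio}

For a compact interval $A\subset\R$ define
\[
\pi(A)=\Prob\Bigl(\max_A\ell_T\ge0\Bigr),\qquad n_A=1+\max_A\|D\|_*+\int_A\|\partial D\|_*\,d\vt .
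\]
Clearly $\Prob(\hat\vt_T\in A)\le\pi(A)$. The first bound below is a variant of the method of \citet{IH81}, with the splitting of the likelihood used by \citet{Ku04} and \citet{GG26}. The second involves the random distance $\|D\|$ and remains effective for explosive systems.

\begin{proposition}\label{prop:max}
For every $\vt_0$, $A$ and $y>0$,
\begin{align}
\pi(A)&\le n_A^2\max_A\bigl(\E e^{-\|D\|^2/8}\bigr)^{1/4},\label{eq:max1}\\
\pi(A)&\le n_A^2e^{-y^2/16}+\Prob\bigl(\min_A\|D\|\le y\bigr).\label{eq:max2}
\end{align}
\end{proposition}

\begin{lemma}\label{lem:est}
Let $\vt_0$ range over a compact set $K$. In (ii) and (iii) assume that its points are regular.
\begin{enumerate}[(i)]
\item $\E e^{-\|D(\vt)\|^2/8}\le\exp(-\alpha T\min(h^2,|h|))$ for all $\vt\in\R$.
\item There is $\eps_0>0$ such that $\|\partial D\|_*+\|\partial^2D\|_*\le C\sqrt{I_T}$ for $|h|\le\eps_0$. Moreover, if $x=\rho\sqrt{I_T}\ge2$, then $\int_{|h|\le2\rho}\|\partial D\|_*\,d\vt\le Cx^9$.
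\item Let $O_t=\int_0^te^{-(t-s)}dW_s$ and $M<\infty$. Almost surely,
\[
|h|\,\|G\|\le C_M\bigl(\|D(\vt)\|+|h|\,\|O\|\bigr)\quad\text{for all }|h|\le M .
\]
\end{enumerate}
\end{lemma}

\noindent The proofs for this section are in Appendix \ref{sec:app}.

\section{Main Results}\label{sec:main}

We use the local parameter $u=\sqrt{I_T}\,h$ and write $\hat u_T=\sqrt{I_T}(\hat\vt_T-\vt_0)$. At regular points the log-likelihood is asymptotically quadratic in $u$.

\begin{theorem}\label{thm:laq}
Let $K$ be a compact set of regular points and $R>0$. Then
\[
\ell_T(\vt_0+uI_T^{-1/2})=u\Delta_T-\tfrac12u^2\Gamma_T+\psi_T(u),\qquad \E\sup_{|u|\le R}|\psi_T(u)|\le C_RI_T^{-1/2},
\]
for all $\vt_0\in K$ and $T\ge T_0(R)$.
\end{theorem}

\begin{theorem}\label{thm:mle}
Let $K\subset\Theta$ be a compact set of regular points and $\vt_0\in K$.
\begin{enumerate}[(i)]
\item $\Prob(|\hat u_T|\ge x)\le Cx^{-1}\log x$ for all $x\ge2$ and $T\ge2$. In particular, $\hat\vt_T$ is consistent uniformly on $K$.
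\item $\hat u_T-\Delta_T/\Gamma_T\to0$ in probability, uniformly on $K$. Hence $\hat u_T\dto\Delta/\Gamma$.
\item $\E|\hat u_T|^p\to\E|\Delta/\Gamma|^p$ for every $p>0$, and the limit is finite exactly when $p<p_*$. Moments of integer order $p<p_*$ also converge.
\item If $K$ lies in Cases 1--4, then $\limsup_T\sup_{\vt_0\in K}\E|\hat u_T|^p<\infty$ for all $p$. If $K$ lies in Case 1, convergence in law and of moments is uniform on $K$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem 3.3 of \citet{GG26} is the special case where $\bar\Theta$ is compact and lies in Case 1. In Case 5 the limit is standard Cauchy, so the bound in (i) is sharp up to the logarithm. The two theorems also give $2\ell_T(\hat\vt_T)-\Delta_T^2/\Gamma_T\to0$ in probability. Thus likelihood ratio confidence sets based on $\chi^2_1$ quantiles have the correct asymptotic coverage in Cases 1, 3, 5 and 6.
\end{remark}

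At the singular point we need two further processes. For $\beta>0$, $v\in\R$ and $w>0$ let
\begin{gather*}
\Lambda_\beta(v)=\int_0^1\mathfrak g_t\,dB_t-\frac12\int_0^1\mathfrak g_t^2\,dt,\qquad \mathfrak g_t=\frac v{\cosh vt}\int_0^t(\beta\cosh vs+\sinh vs)\,dB_s,\\
\Psi(w)=\tfrac12\log2+w\xi-\tfrac12w^2-w\Bigl(\int_0^\infty e^{-ws}dB'_s\Bigr)^2 .
\end{gather*}

\begin{theorem}\label{thm:sing}
Let $\vt_0=0\in\Theta$ and $c\ge0$. If $a<c$, put $\beta=b/(c-a)$.
\begin{enumerate}[(i)]
\item If $a\ge c$, then $I_T=b^2\int_0^T(T-t)f(t)^2dt$ and $\hat u_T\dto\Delta/\Gamma$. The pair $(\Delta,\Gamma)$ is that of Case 4 if $a=0$, and that of Case 5 if $a>0$.
\item If $a<c$ and $c>0$, then $e^{cT}\hat\vt_T/(2c)$ converges in law to the unique root of
\[
v^3+\beta\xi\eta\,v^2+(1+\beta^2\eta^2-\xi^2)\,v-\beta\xi\eta
\]
that has the sign of $\xi\eta$.
\item If $a<c=0$ and $\beta\ne1$, then $T\hat\vt_T$ converges in law to the almost surely unique maximiser of $\Lambda_\beta$.
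\item If $a<c=0$ and $\beta=1$ (the \emph{resonant case}), then $\sqrt{T/(2b)}\,\hat\vt_T\dto-\hat w$. On the event $\{\xi>0,\ \sup_{w>0}\Psi(w)>\sup_{v\ge0}\Lambda_1(v)\}$, the variable $\hat w$ is the almost surely unique maximiser of $\Psi$. Elsewhere $\hat w=0$. The event has probability in $(0,1/2]$.
\end{enumerate}
\end{theorem}

\begin{remark}
In the resonant case $I_T\asymp T^2$, so $\hat u_T$ is not tight. For small negative $\vt$, the feedback and the hidden noise cancel at low frequencies. This is visible in \eqref{eq:I}, which then reduces to the bounded function $I(\vt)=1/(2b+|\vt|)$.
\end{remark}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:laq}]
For large $T$, $|u|\le R$ implies $|h|\le\eps_0$. Lemma \ref{lem:est}(ii) then gives $\|\partial D-G\|_*\le C|h|\sqrt{I_T}$ and $\|D-hG\|_*\le Ch^2\sqrt{I_T}$. By \eqref{eq:lik},
\[
\sqrt{I_T}\,\psi_T'(u)=\int_0^T(\partial D-G)\,dW-\langle D-hG,\partial D\rangle-h\langle G,\partial D-G\rangle .
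\]
The $L^1(\Prob)$ norm of the right side is at most $C(|u|+u^2)$. Integrate in $u$, using $\psi_T(0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mle}]
Fix $N\ge1$, on which constants may now depend. Let $x\ge2$ and $\rho=x/\sqrt{I_T}$, and let $A$ be one of the two intervals forming $\{\rho\le|h|\le2\rho\}$. We claim that
\begin{equation}\label{eq:shell}
\pi(A)\le Cx^{-N}+\Prob\bigl(\sqrt{\Gamma_T}\le Cx^{-1}\log x\bigr).
\end{equation}
Since $D(\vt_0)=0$, Lemma \ref{lem:est}(ii) gives $n_A\le Cx^9$. Take $\alpha$ from Lemma \ref{lem:est}(i). If $\alpha T\min(\rho^2,\rho)\ge4(N+18)\log x$, then \eqref{eq:max1} gives $\pi(A)\le Cx^{-N}$.

Suppose the opposite inequality holds. As $\log x\le\log\rho+CT$, it forces $\rho\le C$, and then $T\rho^2\le C\log x$. Since $\|O\|_*^2\le T$, Lemma \ref{lem:gauss} shows that outside an event of probability at most $2x^{-N}$,
\[
\rho\|O\|\le2\rho\sqrt{NT\log x}\le C\log x .
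\]
If in addition $\min_A\|D\|\le y:=4\sqrt{(N+18)\log x}$, then Lemma \ref{lem:est}(iii) gives $x\sqrt{\Gamma_T}=\rho\|G\|\le C\log x$. Now \eqref{eq:max2} proves \eqref{eq:shell}.

(i) Sum \eqref{eq:shell} over $x,2x,4x,\dots$, using $\Prob(\Gamma_T\le\eps^2)\le2\eps$. This gives the tail bound. By the Borel--Cantelli lemma it also shows that $\{\ell_T\ge0\}$ is almost surely compact. So the MLE exists almost surely, under each of the equivalent laws $\Prob_\vt$.

(ii) The variables $\hat u_T$, $\Delta_T$ and $1/\Gamma_T$ are tight uniformly on $K$. For large $T$, all values $|u|\le R$ correspond to points of $\Theta$. If $|\hat u_T|$ and $|\Delta_T/\Gamma_T|$ are at most $R$, comparing the likelihood at these two points gives
\[
\tfrac12\Gamma_T(\hat u_T-\Delta_T/\Gamma_T)^2\le2\sup_{|u|\le R}|\psi_T(u)| .
\]
Apply Theorem \ref{thm:laq} and Proposition \ref{prop:fisher}(ii).

(iii), (iv) Insert Proposition \ref{prop:fisher}(iii) into \eqref{eq:shell} and sum dyadically. For every $p<p_*$ this bounds $\E|\hat u_T|^p$ for large $T$, uniformly if $K$ lies in Cases 1--4. Uniform integrability yields the convergence of these moments, uniformly if $K$ lies in Case 1. In Cases 5 and 6, $\Gamma$ is a positive definite quadratic form in $p_*$ independent normal variables. For $p\ge p_*$ we therefore have $\E|\Delta/\Gamma|^p=\E|\xi|^p\,\E\Gamma^{-p/2}=\infty$, and Fatou's lemma applies.
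\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sing}]
Here $W=W^X$, $D=g$, $G_t=b\int_0^tf(t-s)dW_s$ and $f(t)=e^{ct}\int_0^te^{(a-c)s}ds$. Consequently
\begin{equation}\label{eq:ratio}
I_T/\tilde I_T\to\beta^2\ \text{ if }a<c,\qquad I_T/\tilde I_T\to\infty\ \text{ if }a\ge c .
\end{equation}
We use the argmax theorem \citep[Theorem 3.2.2]{VW96}. If continuous processes converge in law, uniformly on compact sets, to a process with a unique maximiser, and their maximisers are tight, then the maximisers converge in law. Lemma \ref{lem:tight} gives tightness of the local log-likelihoods, and of $\hat u_T$ in (i)--(iii). For these parts it remains to find the finite-dimensional limits and to check uniqueness.

(i) Since $dG=(cG+bX)dt$, equation \eqref{eq:g} gives
\begin{equation}\label{eq:two}
g_t-\vt G_t=\int_0^tV(t,s)(dW_s-\vt G_sds)=\int_0^te^{c(t-s)}q_s(dW_s-g_sds).
\end{equation}
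By the first identity and Lemma \ref{lem:filter}, $\|g-\vt G\|_*\le\sqrt Q(1+|u|)$, where $Q\le u^2\tilde I_T/I_T\to0$. Thus $\ell_T=u\Delta_T-u^2\Gamma_T/2+o_\Prob(1)$. The proof of Proposition \ref{prop:fisher}(ii) gives the limit of $(\Delta_T,\Gamma_T)$ at this point too.

(ii) The ratio $e^{\ell_T(\vt)}$ is the conditional expectation, given $\mathcal F^X_T$, of the full-data ratio $L=\exp(\vt\int_0^TY\,dW-\vt^2\|Y\|^2/2)$. Moreover, $e^{-ct}Y_t\to\int_0^\infty e^{-cs}(\beta\,dW_s+dW^Y_s)$ in $L^2$. Rescale
\[
\int_{T/2}^Te^{cs}dW_s,\qquad\int_0^{T/2}e^{-cs}dW_s,\qquad\int_0^{T/2}e^{-cs}dW^Y_s
\]
to independent standard normal variables $\xi_T,\eta_T,\eta_T'$. For $\vt=2cve^{-cT}$ put $m=v(\beta\eta_T+\eta'_T)$ and $\tilde L=\exp(m\xi_T-m^2/2)$. Then $L-\tilde L\to0$ in probability. Both variables have mean one and the law of $\tilde L$ is fixed, so $\E|L-\tilde L|=2\E(\tilde L-L)^+\to0$. Integrating out $\eta_T'$, we find that $\ell_T(2cve^{-cT})$ converges to
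\[
-\frac12\log(1+v^2)-\frac{(\xi-v\beta\eta)^2}{2(1+v^2)}+\frac{\xi^2}2 .
\]
The critical points of this function are the roots of the stated cubic. Comparing $v$ with $-v$ shows that a maximiser has the sign of $\xi\eta$. By Descartes' rule of signs, exactly one root has this sign.

(iii) Now $\varphi_t=\cosh\vt t$, $k=q=\vt\tanh\vt t$ and $bX\,dt=\beta(dW-dX)$. Integration by parts in \eqref{eq:D} gives
\begin{equation}\label{eq:split}
g=g^\circ-\beta\vt(X-\mathcal VX),\qquad g^\circ_t=\int_0^t\Phi(t,s)(\beta\vt+q_s)\,dW_s .
\end{equation}
Let $\ell_T^\circ$ be \eqref{eq:lik} with $g^\circ$ in place of $D$. Then $\ell^\circ_T(v/T)$ equals $\Lambda_\beta(v)$ for the Brownian motion $B^T_t=T^{-1/2}W_{Tt}$. Also $\|g-g^\circ\|_*\le C|\vt|\sqrt T\to0$ for $\vt=v/T$. This proves convergence to $\Lambda_\beta$, for $\beta=1$ as well. Passing to the limit in Lemma \ref{lem:tight}(i) shows that $\{\Lambda_\beta>0\}$ is almost surely bounded (bounded above if $\beta=1$). It is non-empty because $\Lambda_\beta'(0)\ne0$. So a maximiser exists for $\beta\neq1$, and it is unique by Lemma \ref{lem:unique}.

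(iv) By Lemma \ref{lem:tight} and the previous step, maximisers over $\vt\ge0$ are $O_\Prob(1/T)$ and the corresponding maximum converges to $\sup_{v\ge0}\Lambda_1(v)$. Let $\vt<0$. Since $g_t^\circ=\vt(\cosh\vt t)^{-1}\int_0^te^{\vt s}dW_s$, It\^o's formula gives
\[
\ell_T^\circ(\vt)=\frac{\vt}{1+e^{2\vt T}}\Bigl(\int_0^Te^{\vt s}dW_s\Bigr)^2-\frac12\log\frac{1+e^{2\vt T}}2\le\frac12\log2 .
\]
Put $s_T=\sqrt{T/(2b)}$, $\vt=-w/s_T$ and $\xi_T=s_T^{-1}\int_0^TX\,dW$. By Lemma \ref{lem:rem},
\[
\ell_T(\vt)=\ell_T^\circ(\vt)+w\xi_T-\frac{w^2}2\frac{\|X\|^2}{s_T^2}+\mathcal R_T(\vt),\qquad\E\sup_{-\eps\le\vt<0}\frac{|\mathcal R_T(\vt)|}{1+w^2}\le C\sqrt\eps .
\]
Here $\|X\|^2/s_T^2\to1$ in probability, and Lemma \ref{lem:tight}(i) excludes $\vt\le-\eps$. Three facts follow. First, $s_T\hat\vt_T$ is tight. Second, $\sup_{0<w\le w_0}\ell_T\le\frac12\log2+w_0|\xi_T|+o_\Prob(1)$ for every $w_0>0$. Third, on compact subsets of $(0,\infty)$, $\ell_T(-w/s_T)$ is uniformly within $o_\Prob(1)$ of $\Psi(w)$, built from $\xi_T$ and $B'_t=s_T^{-1/2}W_{s_Tt}$.

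As $T^{-1}\int_0^{Tt}X_sds\to0$, the martingale central limit theorem gives $(B^T,\xi_T)\dto(B,\xi)$ with independent components. Up to $o_\Prob(1)$, this pair depends only on the increments of $W$ after time $T^{3/4}$, while the integral in $\Psi$ depends only on those before. Hence $B,B',\xi$ are independent in the limit.

As a function of $\log w$, $\sqrt{2w}\int_0^\infty e^{-ws}dB'_s$ is a stationary Gaussian process with covariance $1/\cosh(t/2)$. It is therefore ergodic, and its zeros accumulate at $w=0$. If $\xi<0$, it follows that $\sup_{w\ge w_0}\Psi<\frac12\log2=\sup_{w<w_0}\Psi$ for every $w_0>0$. If $\xi>0$, then $\sup\Psi>\frac12\log2\geq\limsup_{w\to0}\Psi(w)$, so the supremum is attained. Given $B'$, it is a convex, strictly increasing and unbounded function of $\xi>0$, and every maximiser is a subgradient. So, almost surely on $\{\xi>0\}$, the maximiser is unique and $\sup\Psi\ne\sup_{v\ge0}\Lambda_1$. The event in (iv) has positive probability. In a Skorokhod representation, the three facts now give $s_T\hat\vt_T\to-\hat w$ on this event, and $s_T\hat\vt_T\to0$ outside it.
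\end{proof}

\section{Perspectives}\label{sec:persp}

The Fourier modes of a linear activator--inhibitor SPDE are independent copies of \eqref{eq:sys}, with $a$ and $c$ replaced by $a_j=a-\lambda_j$ and $c_j=c-\kappa\lambda_j$. Here $\kappa>0$ is the ratio of the diffusivities and $\lambda_j>0$ are the eigenvalues of the negative Laplacian. \citet{GG26} treat a fixed number $n$ of stable modes and leave open the limit in which $n\to\infty$ precedes $T\to\infty$. Our estimates are uniform in $n$. Below, $D$, $G$ and $W$ are vectors over the first $n$ modes, and $I^j(\vt_0)$ is \eqref{eq:I} for mode $j$.

\begin{proposition}
Let $\sum_j\lambda_j^{-3}<\infty$, and let the points of the compact set $K\subset\Theta$ be regular for every mode. Then Theorem \ref{thm:mle}(i) and the first assertion of (ii) hold uniformly in $n$. If every mode is stable on $K$, then $(T\sum_{j\le n}I^j(\vt_0))^{1/2}(\hat\vt_T-\vt_0)$ converges to $\mathcal N(0,1)$ in law and in all moments, uniformly in $n$ and $\vt_0\in K$.
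\end{proposition}

\begin{proof}
Proposition \ref{prop:max} holds for vector processes with the same proof. Lemma \ref{lem:est}(i) is inherited from the first mode. There is $j_0$ such that for $j>j_0$ the symmetric part of the drift matrix is at most $-\alpha\lambda_j\le-1$. For these modes $\E X_t^2\le C/\lambda_j$ and $k_t\ge|c_j|\ge\alpha\lambda_j$. Differentiating $\dot k=r^2-k^2$ in $\vt$ gives $|\partial k|\le|\vt|/|c_j|$ and $|\partial^2k|\le(1+\vt^2)/|c_j|$. Hence, by \eqref{eq:D},
\[
\|\partial^iD^j\|_*^2\le CT(1+|\vt|)^8\lambda_j^{-3},\qquad i=1,2,\quad j>j_0 .
\]
Summing over $j$ extends Lemma \ref{lem:est}(ii) and the bounds $T/C\le I_T\le e^{CT}$. Lemma \ref{lem:est}(iii) holds with $O$ replaced by the Gaussian vector with components $O^j$ for $j\le j_0$ and $G^j$ for $j>j_0$. Its squared $\|\cdot\|_*$-norm is at most $CT$. Together with $\Prob(\Gamma_T\le\eps^2)\le2\eps$ from Lemma \ref{lem:gauss}, these are all the inputs to Theorem \ref{thm:laq}, to \eqref{eq:shell} and to the two assertions.

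In the stable case, modes beyond $J\ge j_0$ contribute at most $C\sum_{j>J}\lambda_j^{-3}$ to $I_T/T$. So Case 1, applied to finitely many modes, gives $\Gamma_T\to1$ and $I_T/(T\sum_{j\le n}I^j)\to1$ uniformly. The martingale central limit theorem then applies to $\Delta_T$. Finally, $\Gamma_T\ge\Gamma_T^1/C$, where $\Gamma^1_T$ belongs to the first mode. Thus \eqref{eq:shell} and Proposition \ref{prop:fisher}(iii) bound all moments.
\end{proof}

Theorem \ref{thm:sing} gives convergence in law at the singular point itself. We have not determined the moments there, nor the behaviour along parameters approaching that point.

\appendix
\section{Appendix}\label{sec:app}

We begin with standard facts on Gaussian quadratic forms. Conditioning on successive blocks is in the spirit of the small-ball method of \citet{SMTJR18}.

\begin{lemma}\label{lem:gauss}
Let $Z$ be a centred Gaussian process with $0<\|Z\|_*<\infty$. Then
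\[
\E\|Z\|^4\le3\|Z\|_*^4,\qquad\Prob(\|Z\|\le\eps\|Z\|_*)\le2\eps,\qquad\Prob(\|Z\|>y\|Z\|_*)\le2e^{-y^2/4}.
\]
If $Z$ has kernel $H$ and $J_i\subset[0,T]$ are non-overlapping intervals (\emph{blocks}), then for $\theta>0$,
\begin{equation}\label{eq:block}
\E e^{-\theta\|Z\|^2}\le\prod_i(1+2\theta v_i)^{-1/2},\qquad v_i=\iint_{s<t;\ s,t\in J_i}H(t,s)^2\,ds\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Write $\|Z\|^2=\sum_j\sigma_j\xi_j^2$ with independent standard normal $\xi_j$ and $\sum_j\sigma_j=\|Z\|_*^2$. Jensen's inequality gives the fourth moment bound and $\E\exp(\|Z\|^2/(4\|Z\|_*^2))\le\sqrt2$. For deterministic $m$,
\[
\E e^{-\theta\|m+Z\|^2}\le\prod_j(1+2\theta\sigma_j)^{-1/2}\le(1+2\theta\|Z\|_*^2)^{-1/2}.
\]
Markov's inequality gives both tail bounds, taking $\theta=(\eps\|Z\|_*)^{-2}$ for the lower tail. For \eqref{eq:block}, apply the last display on each block, conditionally on $W$ up to its left endpoint, starting with the last block.
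\end{proof}

\begin{lemma}\label{lem:obs}
Let $\vt$ and $\vt_0$ range over a bounded set. Every solution of
\begin{equation}\label{eq:ode}
\dot z_1=az_1+z_2,\qquad\dot z_2=b\vt_0z_1+cz_2,\qquad\dot z_3=bz_1-k_t(\vt)z_3
\end{equation}
satisfies $\int_s^{s+1/2}z_3^2\,dt\ge\alpha\max_{[s,s+1/2]}|z|^2$ for all $s\ge0$.
\end{lemma}

\begin{proof}
Normalise $|z(s)|=1$. As $\dot k=r^2-k^2$ is autonomous, the ratio of the integral to the maximum is a continuous function of $(\vt,\vt_0,k_s,z(s))$. Since $|k_s|\le r$, these arguments lie in a compact set. The ratio never vanishes, because $z_3\equiv0$ forces $z_1\equiv0$ and then $z_2\equiv0$.
\end{proof}

Under $\Prob$ we have $dg^0=(b\vt_0X+cg^0)dt+q^0dW$. Hence, as functions of $t\geq s$, the kernels of $(hX,hg^0,D)$ solve \eqref{eq:ode} with initial value $(h,hq^0_s,k_s-k^0_s)$. Those of $(X,g^0,G)$ solve it for $\vt=\vt_0$ with initial value $(1,q_s^0,\partial k_s^0)$. We denote the kernels of $X$, $D$, $G$ by $H^X$, $H^D$, $H^G$.

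\begin{proof}[Proof of Lemma \ref{lem:filter}]
(i) We have $\dot k=r^2-k^2=\vt^2/\varphi^2\ge0$. Furthermore, $\frac d{dt}\partial q=-2k\,\partial q+2\vt$ and $\frac d{dt}\partial\gamma=-2k\,\partial\gamma-2\vt\gamma^2$. Thus $\vt\partial q\ge0\ge\vt\partial\gamma$. Since $\vt\partial q=2q+\vt^3\partial\gamma$, all claims follow.

(ii) The identity for $\dot k$ shows that $\varphi\ge|\vt|/r$ and that $\log\varphi$ is convex, so $\varphi_s\le\max(1,\varphi_t)$. Together with $k\ge-c$, this bounds $\Phi$. Next, $V(t,s)=q_t\sinh(rs)/\sinh(rt)\le q_te^{-r(t-s)}$. The norm bounds follow from $q_t\le2r$.

(iii) The derivative of $\exp\int_0^tq=e^{ct}\varphi_t$ is $\vt^2e^{ct}\sinh(rt)/r\ge\vt^2\gamma_t(0)$. The upper bound follows from (i).

(iv) Write $\varphi_t=e^{rt}\tilde\varphi_t$ with $\tilde\varphi_t=(r-c+(r+c)e^{-2rt})/(2r)$. On a compact set of regular points, $r$, $r-c$ and $\tilde\varphi_t$ are bounded away from zero. Now differentiate $\Phi(t,s)=e^{-r(t-s)}\tilde\varphi_s/\tilde\varphi_t$ and $k_t-r=-(r+c)e^{-2rt}/\tilde\varphi_t$.
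\end{proof}

\subsection{Fisher information}

\begin{proof}[Proof of Proposition \ref{prop:fisher}]
All coefficients are evaluated at $\vt_0$.

(i) Lemma \ref{lem:obs} gives $\int_s^{s+1/2}H^G(t,s)^2dt\ge\alpha$, so $I_T\ge T/C$. Gr\"onwall's inequality gives $I_T\le e^{CT}$. For $s\le T-1/2$, cover $[s,T]$ by subintervals of length $1/2$ with overlap at most two. By Lemma \ref{lem:obs}, the $L^2[s,T]$ norms of the kernels of $X$ and $g^0$ are at most $C$ times that of $H^G(\cdot,s)$. The remaining values of $s$ contribute at most $C$.

(ii) Comparing initial values in \eqref{eq:ode} gives $H^X(t,s)=\dot f(t-s)+k_sf(t-s)$. Solving the third equation, we obtain
\begin{equation}\label{eq:kernel}
H^G(t,s)=bf(t-s)+\Phi(t,s)\,\partial k_s+b\int_s^t\Phi(t,v)(k_s-k_v)f(v-s)\,dv .
\end{equation}
Put $\mathcal E(L)=\int_0^Lf^2$. Lemma \ref{lem:filter}(iv) and Young's inequality give
\begin{equation}\label{eq:kerr}
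\int_s^{s+L}\bigl(H^G(t,s)-bf(t-s)\bigr)^2dt\le C+Ce^{-\alpha s}\mathcal E(L).
\end{equation}

\emph{Case 1.} By \eqref{eq:kernel}, $H^G(t,s)=bf(t-s)+(\vt_0/r)e^{-r(t-s)}+O(e^{-\alpha t})$, locally uniformly in $\vt_0$. We have $\mathcal E(\infty)=1/(2|\tau|\delta)$, and $f$ has Laplace transform $1/(z^2-\tau z+\delta)$. Hence $I_T=I(\vt_0)T+O(1)$. The covariance of $G$ decays exponentially, so $\operatorname{Var}\Gamma_T\le C/T$. The martingale central limit theorem gives $\Delta_T\dto\xi$ along any sequence of parameters in $K$.

\emph{Cases 2--4.} Let $U_t=\int_0^tf(t-s)dW_s$. By \eqref{eq:kerr}, $\|G-bU\|_*^2\le C(T+\mathcal E(T))=o(\|U\|_*^2)$, so $G$ may be replaced by $bU$. In Case 2, $\|U-W/|\tau|\|_*^2\le CT$. In Case 4, $U_t=\int_0^tW_sds$. Brownian scaling settles both.

In Case 3 let $\omega=\sqrt\delta$ and $M_t=\int_0^t(\cos\omega s,\sin\omega s)\,dW_s$. Then
\[
\omega U_t=M^1_t\sin\omega t-M^2_t\cos\omega t,\qquad\omega\int_0^TU\,dW=\int_0^T(M^1dM^2-M^2dM^1).
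\]
The martingales $(\sqrt{2/T}M_{Tt})_{t\le1}$ have bounded quadratic variations and converge in law to $(B,B')$. Their iterated integrals therefore converge jointly with them \citep[Theorem 2.2]{KP91}. The oscillating terms in $\|U\|^2$ vanish in the limit by the Riemann--Lebesgue lemma, which is uniform on compact subsets of $C[0,1]$. Thus $(\Delta_T,\Gamma_T)$ converges to $(\int(B\,dB'-B'dB),\Gamma)$. By the skew-product representation of planar Brownian motion, the first component is $\mathcal N(0,\Gamma)$ given the radial process.

\emph{Cases 5 and 6.} Define $\zeta$ with $W$ in place of $B$. For $t\ge1$, \eqref{eq:kernel} bounds $|H^G(t,s)|$ by $Ce^{-\lambda s}f(t)$ in Case 5 and by $Ce^{\lambda(t-s)}$ in Case 6. As $t\to\infty$, we have $k_t\to r$ and $\Phi(t,t-v)\to e^{-rv}$. Dominated convergence gives, in $L^2$ and respectively,
\[
G_t/f(t)\to b\zeta,\qquad e^{-\lambda t}G_t-(b/\omega)\operatorname{Im}(e^{i\omega t}\zeta)\to0 .
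\]
The integrand of $\zeta$ is asymptotic to $e^{-\mu s}$. So $\zeta$ is non-degenerate in $\R$, respectively in $\mathbb C=\R^2$. This yields the limits of $I_T$ and $\Gamma_T$. It also shows that $G$ is within $o(\sqrt{I_T})$ of $\tilde G_t=1_{\{t\ge T/2\}}\E[G_t\mid\mathcal F^W_{T/2}]$ in $\|\cdot\|_*$. Given $\mathcal F^W_{T/2}$, the integral $\int_0^T\tilde G\,dW$ is $\mathcal N(0,\|\tilde G\|^2)$, and the joint limit follows.

At the singular point $G=bU$ exactly. The arguments for Cases 4 and 5 then apply with $\zeta=\int_0^\infty e^{-\lambda s}dW_s$.

(iii) The first bound is in Lemma \ref{lem:gauss}. In Case 6 write $\Gamma_T=\sum_j\sigma_j\xi_j^2$ with $\sum_j\sigma_j=1$. Then
\[
\prod_j(1+2\theta\sigma_j)\ge4\theta^2\sum_{i<j}\sigma_i\sigma_j=\theta^2(2-\operatorname{Var}\Gamma_T).
\]
All moments of $\Gamma_T$ are bounded, and every subsequential limit is a quadratic form of rank two. Hence $\limsup_T\operatorname{Var}\Gamma_T<2$. Apply Markov's inequality with $\theta=\eps^{-2}$.

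Finally, let both roots $\mu_1,\mu_2$ have non-positive real part, and put $L=T/(4n)$. With $y_i=e^{\mu_iL/2}$ we have $|y_i|\le1$ and
\[
f(t+L)=(y_1+y_2)f(t+L/2)-y_1y_2f(t).
\]
Iterating gives $\mathcal E(T)\le C_n\mathcal E(L)$. By \eqref{eq:kerr}, $I_T\le CT(1+\mathcal E(T))$. For large $T$ and $s\ge T/2$, \eqref{eq:kerr} and Lemma \ref{lem:obs} together give $\int_s^{s+L}H^G(t,s)^2dt\ge\alpha(1+\mathcal E(L))$. Splitting $[T/2,T]$ into $n$ blocks of length $2L$, we therefore have $v_i\ge I_T/C_n$. Apply \eqref{eq:block} with $\theta=1/(\eps^2I_T)$.
\end{proof}

\subsection{The likelihood ratio}

\begin{proof}[Proof of Proposition \ref{prop:max}]
For $\theta\in\{1/8,1/4\}$ let $F_\theta=\exp(\theta\int_0^TD\,dW-\|D\|^2/16)$. By Lemma \ref{lem:gauss}, the $L^2(\Prob)$ norm of $\partial\log F_\theta$ is at most $\|\partial D\|_*(1+\|D\|_*)$. Bound $\max_AF_\theta$ by its value at an endpoint plus $\int_AF_\theta|\partial\log F_\theta|\,d\vt$. The Cauchy--Schwarz inequality then gives
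\[
\E\max_AF_\theta\le n_A^2\max_A(\E F_\theta^2)^{1/2}.
\]
As $F_{1/4}^2$ is a stochastic exponential, $\E F_{1/4}^2\le1$. Wherever $\ell_T\ge0$ we have $F_{1/4}\ge e^{\|D\|^2/16}$, so Markov's inequality gives \eqref{eq:max2}. For \eqref{eq:max1}, note that $F_{1/8}=e^{\ell_T/8}$ and
$\E F_{1/8}^2=\E[F_{1/4}e^{-\|D\|^2/16}]\le(\E e^{-\|D\|^2/8})^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:est}]
(i) For bounded $\vt$, use \eqref{eq:block} with unit blocks. Lemma \ref{lem:obs} gives $v_i\ge\alpha h^2$, which suffices. For large $|\vt|$, use blocks of length $1/r$ in $[1,T]$ and the formula
\begin{equation}\label{eq:HD}
H^D(t,s)=\Phi(t,s)(k_s-k^0_s)+bh\int_s^t\Phi(t,v)H^X(v,s)\,dv .
\end{equation}
Since $k_1/r\to1$ as $|\vt|\to\infty$, on each block $r/2\le k\le r$ and $e^{-1}\le\Phi\le1$. Hence $H^D\ge r/(2e)-C\ge r/8$ and $v_i\ge1/128$. There are at least $rT/4$ blocks.

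(ii) Choose $\eps_0$ so that the closed $\eps_0$-neighbourhood of $K$ is regular. Differentiate \eqref{eq:D} and apply Lemma \ref{lem:filter}(iv) and Young's inequality. Both derivatives are bounded by $C(\|X\|_*+\sqrt T)\le C\sqrt{I_T}$. This also proves the integral bound when $2\rho\le\eps_0$.

For $2\rho>\eps_0$, write \eqref{eq:g} as
\[
g_t=\int_0^tb\vt\Phi(t,s)X_s\,ds+\int_0^tV(t,s)(g^0_sds+dW_s).
\]
By Lemma \ref{lem:filter}, $|\vt\,\partial\log\Phi|\le2Q\le4rT$. Therefore
\[
|\partial(\vt\Phi)|+|\partial V|\le(2+4rT)\Bigl(\Phi+\frac{q_T}{|\vt|}\Bigr)\le CT^2(1+|\vt|)^2\min\bigl(|\vt|^{-1},e^{2|c|T}\bigr).
\]
By Proposition \ref{prop:fisher}(i), $\|\partial D\|_*$ is at most $CT\sqrt{I_T}$ times the right side. Its integral over $|h|\le2\rho$ is thus at most $CT^4\sqrt{I_T}\rho^2\le CI_T^{9/2}\rho^2\le Cx^9$.

(iii) For $|h|\le M$ we have $|k-k^0|\le C|h|$. This follows from Lemma \ref{lem:filter}(iv) if $|h|\le\eps_0$, and from $|k|\le r$ otherwise. Let $\sigma=h\,\partial k^0-(k-k^0)$. The equation $\dot k=r^2-k^2$ and its $\vt$-derivative give $|\sigma|+|\dot\sigma|\le C|h|$. Since $dW=dO+O\,dt$, the process $Z=hG-D-\sigma O$ solves the ordinary differential equation
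\[
\dot Z=-k^0Z+(k-k^0)D+(\sigma-\dot\sigma-k^0\sigma)O,\qquad Z_0=0 .
\]
Its propagator is $\Phi^0(t,s)\le Ce^{-\alpha(t-s)}$, even when $\vt$ is singular. Young's inequality gives $\|Z\|\le C(\|D\|+|h|\|O\|)$, and the claim follows.
\end{proof}

\subsection{The singular point}

From now on $\vt_0=0$ and $c\ge0$. Let $S=[0,\infty)$ in the resonant case and $S=\R$ otherwise.

\begin{lemma}\label{lem:tight}~
\begin{enumerate}[(i)]
\item As $x\to\infty$, $\sup_T\Prob(\ell_T(\vt)\ge0\text{ for some }\vt\in S\text{ with }|u|\ge x)\to0$. Also, for every $\eps>0$, $\Prob(\ell_T(\vt)\ge0\text{ for some }|\vt|\ge\eps)\to0$ as $T\to\infty$.
\item The processes $u\mapsto\ell_T(uI_T^{-1/2})$ are tight in $C[-R,R]$ for every $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:sep}
\E e^{-\|g(\vt)\|^2/8}\le Ce^{-\alpha Q(\vt)}\qquad\text{for }\vt\in S\cup\{|\vt|\ge\eps\},
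\end{equation}
with constants depending on $\eps$. Away from zero this follows from Lemma \ref{lem:est}(i) and $Q\le2rT$. So let $|\vt|$ be small.

If $c>0$, take the blocks $[i,i+1]$. Lemma \ref{lem:obs} and the monotonicity of $q$ give $v_i\ge\alpha q_i^2$. As $q$ is bounded and $q^2=2cq+\vt^2-\dot q$, we have $\sum_iq_i^2\ge2cQ-C$. Now use \eqref{eq:block}.

If $c=0$, then $r=|\vt|$. Take the blocks $[i/r,(i+1)/r]$, on which $\Phi\ge e^{-1}$. Formula \eqref{eq:HD} becomes
\[
H^D(t,s)=\vt\,\Phi(t,s)\Bigl(\tanh\vt s+b\int_s^t\frac{\varphi_v}{\varphi_s}e^{a(v-s)}dv\Bigr),\qquad1\le\frac{\varphi_v}{\varphi_s}\le e^{r(v-s)}.
\]
Let $\vt\to0$ with $1/2\le r(t-s)\le1$. The second term in the bracket tends uniformly to $\beta$ if $a<0$, and to $\infty$ if $a\ge0$. The first is close to $\operatorname{sign}\vt$ for large $i$. For small $\vt\in S$ and $i\ge i_0$, the bracket is thus bounded away from zero. So $v_i\ge\alpha$ for at least $rT-C\ge Q-C$ blocks, and \eqref{eq:sep} follows.

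Next, differentiating \eqref{eq:g} gives
\[
\vt\,\partial g_t=g_t-\int_0^t\Phi(t,s)(\vt\,\partial q_s)g_s\,ds+\nu_t,\qquad\nu_t=\int_0^t\Phi(t,s)(\vt\,\partial q_s-q_s)\,dW_s .
\]
By Lemma \ref{lem:filter}(i) and (ii),
\begin{equation}\label{eq:dil}
\|\vt\,\partial g\|\le5\|g\|+\|\nu\|,\qquad\|\nu\|_*^2\le Q(\vt).
\end{equation}
Let $A$ be an interval with endpoints $\theta$ and $2\theta$ on which \eqref{eq:sep} holds. Put $n=\|g(\theta)\|_*$, $Q=Q(\theta)$ and $N=\int_A\|\nu\|\,|\vt|^{-1}d\vt$. On $A$ we have $Q\le Q(\vt)\le4Q$, so $\E N^2\le4Q$. Gr\"onwall's inequality in $\log|\vt|$ gives $\max_A\|g\|\le32(\min_A\|g\|+N)$. Consequently $n_A\le C(1+n+\sqrt Q)$ and, by Lemma \ref{lem:gauss},
\[
\Prob\bigl(\min_A\|g\|\le\sqrt n\bigr)\le\Prob(N>\sqrt n)+\Prob\bigl(\|g(\theta)\|\le64\sqrt n\bigr)\le4Q/n+128/\sqrt n .
\]
Proposition \ref{prop:max} with $y=\sqrt n$, together with $\pi(A)\le1$, now gives
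\begin{equation}\label{eq:dyad}
\pi(A)\le C(1+Q)\min\bigl((1+n^2)e^{-\alpha Q/4},\,n^{-1/2}\bigr).
\end{equation}
Use the first term if $n\le e^{\alpha Q/16}$ and the second otherwise. With Lemma \ref{lem:filter}(iii) and a smaller $\alpha$, we get $\pi(A)\le C(1+\theta^2\tilde I_T)^{-\alpha}$. Hence the dyadic intervals with $\theta^2\tilde I_T>M$ contribute at most $CM^{-\alpha}$ in total. As $\tilde I_T\to\infty$, this proves the second claim in (i).

If $\theta^2\tilde I_T\le M$, then $Q\le M$. The kernel in the last integral of \eqref{eq:two} is at most $e^QV(t,s)$, so $|\theta|\sqrt{I_T}\le C_M(1+n)$. By \eqref{eq:dyad}, these intervals contribute at most $C_Mx^{-1/2}$ on $\{|u|\ge x\}$. Let $x\to\infty$ and then $M\to\infty$.

For (ii), let $|u|\le R$. Then $Q(\vt)\le Cu^2$ by \eqref{eq:ratio}, and $\|g\|_*\le C_R|u|$ by \eqref{eq:two}. So \eqref{eq:dil} gives $\|\partial g\|_*\le C_R\sqrt{I_T}$. The $u$-derivative of $\ell_T$ is therefore bounded in $L^2(\Prob)$, and Kolmogorov's criterion applies.
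\end{proof}

The next proof adapts the perturbation argument known for maxima of Gaussian processes; compare \citet{KP90}.

\begin{lemma}\label{lem:unique}
For $\beta\ne1$, almost surely $\Lambda_\beta$ has at most one global maximiser.
\end{lemma}

\begin{proof}
Integration by parts gives $\Lambda_\beta(v)=\mathcal Q_v(B)-\frac12(\beta v+\log\cosh v)$. Here $\mathcal Q_v$ is a quadratic form on the continuous paths starting at zero, bounded locally uniformly in $v$. Put $p_s=v(\beta\cosh vs+\sinh vs)$. The derivative of $\mathcal Q_v$ at $B$ in a smooth direction $\chi$ is $\int_0^1y_s(v)\dot\chi_s\,ds$, where
\[
y_s(v)=\mathfrak g_s+p_sz_s,\qquad z_s=\int_s^1\frac{dB_t-\mathfrak g_t\,dt}{\cosh vt}.
\]
Direct differentiation gives $\dot y=\beta v\mathfrak g+\dot pz$. It follows that $\dot y(v)-(\beta^2-1)v^2B$ is continuously differentiable, pathwise and for all $v$.

For fixed $\chi$ and $R$, the maximum of $\Lambda_\beta$ over $[-R,R]$, evaluated at the path $B+\theta\chi$, is locally Lipschitz in $\theta$. By the theorems of Fubini and Cameron--Martin, it is almost surely differentiable at $\theta=0$. All maximisers then have the same derivative in direction $\chi$. Take integer $R$ and a countable dense set of directions. Almost surely, for any two global maximisers $v,v'$, the forms $\mathcal Q_v$ and $\mathcal Q_{v'}$ have the same derivative at $B$. Thus $y(v)=y(v')$, and since $B$ is not differentiable, $v^2=v'^2$. Evaluating the derivative in the direction $B$ gives $\mathcal Q_v(B)=\mathcal Q_{v'}(B)$. Now $\Lambda_\beta(v)=\Lambda_\beta(v')$ forces $\beta v=\beta v'$.
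\end{proof}

\begin{lemma}\label{lem:rem}
In the resonant case, $\mathcal R_T=\ell_T-\ell_T^\circ+\vt\int_0^TX\,dW+\vt^2\|X\|^2/2$ satisfies
\[
\E\sup_{-\eps\le\vt<0}\frac{|\mathcal R_T(\vt)|}{1+\vt^2T}\le C\sqrt\eps,\qquad0<\eps\le1 .
\]
\end{lemma}

\begin{proof}
Let $Z=\mathcal VX$ and $r=|\vt|$. By \eqref{eq:split},
\[
\mathcal R_T=\vt\int_0^TZ\,dW+\vt^2\langle X-Z/2,Z\rangle+\vt\langle g^\circ,X-Z\rangle .
\]
Lemma \ref{lem:filter} gives $V+|\vt\,\partial V|\le Cre^{-r(t-s)/2}$, and the covariance operator of $X$ on $L^2[0,T]$ has norm at most $a^{-2}$. The kernel of $g^\circ$ is $\vt e^{-rs}/\cosh rt$. Hence, for $j=0,1$,
\[
\E\bigl((\vt\partial)^jZ_t\bigr)^2\le Cr,\qquad\E\bigl((\vt\partial)^jg_t^\circ\bigr)^2\le Cre^{-rt}.
\]
Since $\E X_t^2\le C$, we obtain $\E|\vt\,\partial\mathcal R_T|\le C(r^{3/2}\sqrt T+r^{5/2}T+\sqrt r)\le C\sqrt r(1+r^2T)$. As $\mathcal R_T(0)=0$, the supremum is at most $\int_{-\eps}^0|\partial\mathcal R_T|(1+\vt^2T)^{-1}d\vt$. Taking expectations completes the proof.
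\end{proof}

\end{document}
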